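# Critical dwindling exponents for a filter residual method on symmetric indefinite systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free method of Arzani and Peyghami searches along $\pm F(x)$ and uses a filter whose envelope is scaled by a function $\phi(\alpha)$ of the step-length. Its convergence theorem yields points with $\langle JF,F\rangle=0$, which need not be solutions when the symmetric Jacobian $J$ is indefinite. We ask how fast the envelope must dwindle to carry the iterates past such points. For $\phi(\alpha)=\alpha^p$, with one step-length for both directions, there are two critical exponents.

Suppose that $F$ is $C^2$, the principal minors of $J$ are nonzero, the relaxation terms are summable, the iterates are bounded, and the sufficient decrease constant is small. The last two conditions are not needed for linear systems. Let each filter entry be ignored at step-lengths far below the one that created it. Then the method reaches any positive tolerance for every backtracking rule if $p>2$, and almost surely under uniformly random backtracking if $p>3/2$. For the unmodified filter, the only further possibility is convergence to a point dominated by an earlier iterate. When the two powers in the filter test differ, as in the original experiments, a $2\times2$ linear system shows that neither exponent can be lowered.

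**Keywords:** Dwindling filter; Residual methods; Symmetric indefinite systems; Random backtracking; Global convergence.

## 1 Introduction

We consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a symmetric Jacobian $J$. Put

$$f(x)=\tfrac12\|F(x)\|^2,\qquad q_j(x)=F_j(x)\,\big(J(x)F(x)\big)_j,\qquad q(x)=\sum_{j=1}^n q_j(x).$$

Spectral residual methods, such as DF-SANE of La Cruz, Martínez, and Raydan [13], move along $\pm F(x)$. They combine the Barzilai–Borwein coefficient [3] with a nonmonotone line search [12]. Their theory produces points with $q=\langle JF,F\rangle=0$, and definiteness of $J$ is the usual hypothesis for concluding that $F=0$; see also [15]. Birgin and Martínez [4] point out this obstacle and overcome it by inserting random directions. For symmetric systems, Li and Fukushima [14] and Cheng and Chen [6] use approximations of $\nabla f$ instead. All these remedies abandon the residual direction.

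Gould, Leyffer, and Toint [10] introduced the multidimensional filter, which compares residuals componentwise. Chen and Sun [5] let its envelope dwindle with the step-length, through a factor $\phi(\alpha)=o(\alpha)$. Arzani and Peyghami [1] equipped DF-SANE with a dwindling version of the filter of Fatemi and Mahdavi-Amiri [9], and used $\phi(\alpha)=\alpha^{3/2}$ in their experiments. Their main theorem has the same conclusion as that of DF-SANE, and it does not distinguish between dwindling functions.

However, the filter sees more than the line search does. At a point where $q=0$ but some $q_j\ne0$, each of the two trial points improves a component of the residual to first order. This suggests a question.

*Can the dwindling filter make a residual method solve indefinite systems, and how fast must it dwindle?*

Under the assumptions listed in the abstract, including the rule that relaxes entries at very short steps, the answer for $\phi(\alpha)=\alpha^p$ is as follows.

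| Exponent | Behaviour |
|---|---|
| $p>2$ | Every run reaches the tolerance. |
| $3/2<p<2$ | Random backtracking reaches it almost surely, but some admissible runs do not. |
| $1<p<3/2$ | On some linear systems, every run from an open set of starting points fails. |

The positive results replace the single equation $q=0$ by the $n$ equations $q_1=\dots=q_n=0$, without any new search direction. The negative results also show that infinitely many filter acceptances do not force the residual to zero. Thus Lemma 1 of [1] fails as stated, even for $p=3/2$.

One ingredient is known. Steps of opposite sign cancel to first order, and leave a second-order movement along $-\nabla f$. Shugart and Altschuler [16] exploit this with prescribed step-size schedules for quadratic and convex-concave min-max problems. The same second-order term appears in the work of Barrett and Dherin [2], and Richardson steps of both signs are classical for indefinite linear systems [7]. Here no schedule is prescribed, and the task is to decide when the filter keeps this movement going.

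Section 2 describes the algorithm. Section 3 proves the positive results, Section 4 proves that the exponents are sharp, and Section 5 lists what remains open.

## 2 The algorithm

Fix $\mu_1,\mu_2>0$ and $0\le\theta_1<\theta_2<1/\sqrt n$, and write

$$u_j(x)=|F_j(x)|^{\mu_2},\qquad N(x)=\|F(x)\|^{\mu_1}.$$

The dwindling function $\phi$ is continuous and increasing on $[0,1]$, positive on $(0,1]$, and satisfies $\phi(\alpha)=o(\alpha)$ as $\alpha\to0$.

The filter is a finite set of earlier iterates. Each entry $w$ carries a *floor* $\beta(w)\ge0$. It *blocks* a point $z$ at step-length $\alpha$ if $\alpha\ge\beta(w)$ and

$$u_j(z)+\phi(\alpha)\theta_2N(z)>u_j(w)+\phi(\alpha)\theta_1N(w)\qquad\text{for all } j. \tag{2}$$

A point is *acceptable* if no entry blocks it. Fix $\rho\in[0,1/2]$. A point $z$ accepted at step-length $\alpha$ enters the filter with floor $\rho\alpha$. It removes every entry $w$ with $\beta(w)\ge\rho\alpha$ and

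$$u_j(z)+\phi(\alpha)\theta_2N(z)\le u_j(w)+\phi(\alpha)\theta_1N(w)\qquad\text{for all } j. \tag{3}$$

For $\rho=0$, this is exactly the filter of [1]. We write $f_k=f(x_k)$.

**Algorithm 1.** *Dwindling filter residual method*

**Step 0.** Choose $x_0$, $\epsilon>0$, an integer $M\ge0$, $\gamma\in(0,1)$, $0<\sigma_{\min}<\sigma_{\max}$, $0<\tau_{\min}<\tau_{\max}<1$, and positive numbers $\eta_k\to0$. Start with $k=0$ and an empty filter.

**Step 1.** Stop if $\|F(x_k)\|\le\epsilon$.

**Step 2.** Choose $\sigma_k$ with $|\sigma_k|\in[\sigma_{\min},\sigma_{\max}]$. Let $R_k$ be a convex combination of $f_k$ and $\max_{0\le i\le\min\{k,M\}}f_{k-i}$. Set $\alpha=1$.

**Step 3.** Put $z^\pm=x_k\mp\alpha\sigma_kF(x_k)$. If $z^+$, or else $z^-$, is acceptable, take it as $x_{k+1}$ and update the filter (a *filter iteration*). Otherwise, if $z^+$, or else $z^-$, satisfies

$$f(z)\le(1+\eta_k)R_k-\gamma\alpha^2f_k, \tag{4}$$

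take it as $x_{k+1}$ (a *line search iteration*). In either case, set $\alpha_k=\alpha$, increase $k$, and go to Step 1.

**Step 4.** Replace $\alpha$ by $\tau\alpha$ for some $\tau\in[\tau_{\min},\tau_{\max}]$, and go to Step 3.

**Remark 1.** Each iteration is finite because $\eta_kf_k>0$. For $\rho=0$ and $\sum\eta_k<\infty$, this is the algorithm of [1], with $\tau_{\min}>0$ and with its two step-lengths $\alpha_+,\alpha_-$ kept equal.

By *random backtracking* we mean that each factor $\tau$ is uniform on $[\tau_{\min},\tau_{\max}]$ and independent of everything before it. The numbers $\sigma_k$ and $R_k$ may be any measurable functions of the past. In particular, $\sigma_k$ may be the safeguarded Barzilai–Borwein coefficient.

## 3 Convergence analysis

Let $\Omega\subset\mathbb R^n$ be compact. We use the following assumptions.

**A1.** $F$ is twice continuously differentiable, and $J$ is symmetric.

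**A2.** There is $m>0$ with $\|J(x)F(x)\|\ge m\|F(x)\|$ on $\Omega$. Moreover, either $F$ is affine or $\gamma<m^2\sigma_{\min}^2$.

A run is *stalled* if it is infinite and stays in $\Omega$. Along such a run, $\|F(x_k)\|>\epsilon$. The letters $c,C$ denote positive constants, independent of $k$, that may change from line to line.

### 3.1 Analysis of stalled runs

Since the envelope varies, removing an entry can reopen a blocked region. The first lemma controls this effect.

**Lemma 1.** *Suppose that $z$, accepted at step-length $\alpha'$, removes $w$. Then $N(z)\le N(w)$ and $\beta(z)\le\beta(w)$. If $\alpha\ge\alpha'$ or $\theta_2N(z)\ge\theta_1N(w)$, then $z$ blocks every point that $w$ blocks at step-length $\alpha$.*

*Proof.* The inequality for the floors is part of the removal rule. If $N(z)>N(w)$, then (3) gives $u_j(z)<u_j(w)$ for all $j$, which is a contradiction. Next, by (3),

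$$u_j(z)-u_j(w)+\phi(\alpha)\theta_1\big(N(z)-N(w)\big)\le\phi(\alpha')\big(\theta_1N(w)-\theta_2N(z)\big)-\phi(\alpha)\theta_1\big(N(w)-N(z)\big).$$

The right side is nonpositive in both cases. Hence replacing $w$ by $z$ does not increase the right side of (2). □

**Lemma 2.** *For every $\delta>0$, a stalled run has only finitely many filter iterations with $\alpha_k\ge\delta$.*

*Proof.* Suppose that the set $K$ of these iterations is infinite, and let $N_*=\liminf_{k\in K}N(x_{k+1})>0$. Choose $\zeta>0$ with $\theta_2(N_*-\zeta)>\theta_1(N_*+\zeta)$. Pass to a subsequence of $K$ on which $x_{k+1}$ and $\alpha_k$ converge and $N(x_{k+1})\to N_*$. For large $k<k'$ in this subsequence, $x_{k+1}$ blocks $x_{k'+1}$ at step-length $\alpha_{k'}$.

If $x_{k+1}$ is removed before iteration $k'$, follow the chain of successive removers. By Lemma 1, each member has $N\le N_*+\zeta$. Each remover either was accepted at a step-length below $\delta\le\alpha_{k'}$, or comes from $K$ and has $N\ge N_*-\zeta$. By Lemma 1 again, every member blocks $x_{k'+1}$. This contradicts $k'\in K$. □

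We now introduce coordinates near the points where short steps can occur. Let $b=F^T(\nabla^2f)F$ and

$$\Sigma=\{x\in\Omega:\ \|F(x)\|\ge\epsilon,\ \ q(x)=0,\ \ \sigma_{\min}^2b(x)\ge-2\gamma f(x)\}.$$

Symmetry gives $\nabla f=JF$. Since $q=\langle\nabla f,F\rangle$, we obtain

$$\langle\nabla q,F\rangle=b+\|JF\|^2>0\qquad\text{on }\Sigma.$$

Indeed, $b=\|JF\|^2$ if $F$ is affine, and otherwise A2 gives $b>-m^2\|F\|^2$ on $\Sigma$.

Let $\Phi_t$ be the local flow of $\dot x=F(x)$. Near the compact set $\Sigma$, the function $q$ increases along this flow at a rate bounded away from zero. By the implicit function theorem, each $x$ in a small neighbourhood $U$ of $\Sigma$ has a unique small $s(x)$ with $q(\Phi_{-s(x)}(x))=0$. The maps

$$s,\qquad\pi(x)=\Phi_{-s(x)}(x),\qquad H=f\circ\pi$$

are $C^1$. The maps $\pi$ and $H$ are constant along the flow, and $\langle\nabla s,F\rangle=1$. As $q$ is the derivative of $f$ along the flow,

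$$c|s|\le|q|\le C|s|,\qquad 0\le f-H\le Cs^2\qquad\text{on }U. \tag{5}$$

On $\Sigma$ we have $s=0$ and $D\pi=I-F\nabla s^T$, and therefore $\nabla H=JF$.

Taylor expansion of the flow gives $x-tF(x)=\Phi_{-t}(x)-\frac12t^2J(x)F(x)+O(t^3)$. Hence, for $z=x-tF(x)$, uniformly for $x$ near $\Sigma$ and small $t$ of either sign,

$$
\begin{aligned}
s(z)&=s(x)-t+O(t^2),\\
\pi(z)&=\pi(x)-\tfrac12t^2\big(D\pi(x)J(x)F(x)+o(1)\big),\\
H(z)&\le H(x)-ct^2.
\end{aligned}\tag{6}
$$

**Lemma 3.** *Let A1–A2 hold. There is $\bar\alpha\in(0,1)$ such that every iteration of a stalled run with $\alpha_k\le\bar\alpha$ has $x_k,x_{k+1}\in U$ and*

$$|s(x_k)|+|s(x_{k+1})|\le C\alpha_k,\qquad\eta_k\le C\alpha_k^2,$$

$$H(x_{k+1})\le H(x_k)-c\alpha_k^2,\qquad\|\pi(x_{k+1})-\pi(x_k)\|\le C\alpha_k^2.$$

*Moreover, $\operatorname{dist}(x_k,\Sigma)\to0$ as $\alpha_k\to0$.*

*Proof.* If $\alpha_k<1$, both trial points violated (4) at the preceding step-length $\alpha'\le\alpha_k/\tau_{\min}$. Using $R_k\ge f_k$ and Taylor's formula with the appropriate sign, we get

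$$\alpha'|\sigma_kq(x_k)|+\eta_kf_k<\alpha'^2\big(\tfrac12\sigma_k^2b(x_k)+\gamma f_k+o(1)\big).$$

The error term tends to zero with $\alpha'$, uniformly on $\Omega$. Thus $|q(x_k)|\le C\alpha_k$ and $\eta_k\le C\alpha_k^2$. The bracket on the right is positive, so compactness shows that $x_k$ approaches $\Sigma$ as $\alpha_k\to0$. (If $\Sigma$ is empty, there are no arbitrarily short steps.) The remaining claims follow from (5) and (6). □

**Theorem 1.** *Let A1–A2 hold. Every stalled run converges to a point $x^*\in\Sigma$ and satisfies $\sum\alpha_k^2<\infty$.*

*Proof.* We first show that $\alpha_k\to0$. Otherwise, $\alpha_k\ge\delta$ infinitely often for some $\delta\in(0,\bar\alpha]$. Put $\kappa=\gamma\epsilon^2/2$. By (5) and Lemma 3, we can choose $\delta'\in(0,\delta)$ such that

$$\alpha_k<\delta'\quad\Longrightarrow\quad f_{k+1}\le H(x_{k+1})+\tfrac12\kappa\delta^2.$$

By Lemma 2, every late iteration with $\alpha_k\ge\delta'$ is a line search iteration. For these iterations,

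$$f_{k+1}\le(1+\eta_k)R_k-\kappa\delta'^2.$$

If instead $\alpha_k<\delta'$, let $i<k$ be the last index with $\alpha_i\ge\delta$. This index tends to infinity with $k$. Lemma 3 applies to the iterations $i+1,\dots,k$, so $H(x_{k+1})\le H(x_{i+1})\le f_{i+1}$. Therefore

$$f_{k+1}\le(1+\eta_i)R_i-\tfrac12\kappa\delta^2.$$

Since $\eta_k\to0$ and $\limsup R_k\le\limsup f_k<\infty$, the two bounds give $\limsup f_k<\limsup f_k$. This contradiction proves that $\alpha_k\to0$.

Lemma 3 now applies to all late iterations. As $H\ge0$, it gives $\sum\alpha_k^2<\infty$. Consequently $\pi(x_k)$ converges. Since $s(x_k)\to0$, the iterates converge as well, and their limit lies in $\Sigma$. □

**Remark 2.** Lemma 3 and Theorem 1 show that a stalled run requires $\sum\eta_k<\infty$. Thus, under A1–A2, the choice $\eta_k=1/(k+1)$ excludes stalled runs for every $\phi$, and the same proof works with no filter. However, this choice gives up the usual bound on the iterates. Nonsummable relaxations for minimization are studied in [11]. The results below apply to the summable relaxations of [1].

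### 3.2 Analysis of fast dwindling

The next lemma shows that a recent entry can block only a trial point that is close to it along the flow, and only for a limited time.

**Lemma 4.** *Let A1–A2 hold, and let a stalled run converge to $x^*$, with $q_j(x^*)\ne0$ for some $j$. There are $K$, $a_0>0$, and $C$ with the following property. If $K\le l\le k$, $\alpha\le a_0$, and $x_l$ blocks $z=x_k-\alpha\sigma_kF(x_k)$ at step-length $\alpha$, then*

$$|s(z)-s(x_l)|+\alpha^2+\sum_{i=l}^{k-1}\alpha_i^2\le C\phi(\alpha). \tag{7}$$

*Proof.* Write $F^*=F(x^*)$, $J^*=J(x^*)$, $v=J^*F^*$, and

$$\Delta=s(z)-s(x_l),\qquad D=\tfrac12\Big(\alpha^2\sigma_k^2+\sum_{i=l}^{k-1}\alpha_i^2\sigma_i^2\Big).$$

In this proof, $o(1)$ denotes a quantity that is uniformly small for large $K$ and small $a_0$. Summing (6) gives

$$\pi(z)-\pi(x_l)=-D\big(v-\langle\nabla s(x^*),v\rangle F^*+o(1)\big).$$

Every $x\in U$ equals $\Phi_{s(x)}(\pi(x))$. The $C^1$ map $(t,x)\mapsto\Phi_t(x)$ has derivative $(F^*,I)$ at $(0,x^*)$. With $\Delta'=\Delta+\langle\nabla s(x^*),v\rangle D$, it follows that

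$$z-x_l=\Delta'F^*-Dv+o(1)(|\Delta|+D).$$

Hence, for every $j$,

$$F_j^*\big(F_j(z)-F_j(x_l)\big)=Z_j+o(1)(|\Delta|+D),\qquad Z_j=\Delta'q_j(x^*)-DF_j^*(J^*v)_j. \tag{8}$$

By symmetry and $q(x^*)=0$, we have $\sum_jZ_j=-D\|v\|^2$. Regard $Z$ as a linear function of $(\Delta,D)$ on the half-plane $D\ge0$. If $D>0$, some $Z_j$ is negative. The same holds if $D=0$ and $\Delta\ne0$, because the numbers $q_j(x^*)$ sum to zero and are not all zero. Compactness and homogeneity give

$$\min_jZ_j\le-c(|\Delta|+D).$$

On the other hand, (2) implies $u_j(z)-u_j(x_l)\ge-C\phi(\alpha)$. If $F_j^*\ne0$, the mean value theorem shows that the left side of (8) is at least $-C\phi(\alpha)$. If $F_j^*=0$, that side vanishes. Absorbing the error term, we obtain $|\Delta|+D\le C\phi(\alpha)$, which gives (7). □

Call a convergent run *dominated* if some iterate $x_l$ satisfies $|F_j(x_l)|\le|F_j(x^*)|$ for all $j$, where $x^*$ is the limit.

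**Theorem 2.** *Let A1–A2 hold, and consider the statement*

$$q_1(x^*)=\dots=q_n(x^*)=0,\quad\text{or else }\rho=0\text{ and the run is dominated.} \tag{9}$$

*(i) If $\liminf_{\alpha\to0}\phi(\alpha)/\alpha^2=0$, every stalled run satisfies (9).*

*(ii) If $\liminf_{\alpha\to0}\phi(\alpha)/\alpha^{3/2}=0$ and backtracking is random, the event that the run is stalled and violates (9) has probability zero.*

*Proof.* Consider a stalled run that violates (9), and take $K$ from Lemma 4. The finitely many entries $x_l$ with $l<K$ block no trial point once $k$ is large and $\alpha$ is small. If $\rho>0$, this holds because their floors are positive. If $\rho=0$, each has a component with $u_j(x_l)>u_j(x^*)$, so (2) fails. After decreasing $a_0$, every entry that blocks $z^+$ at a late iteration and a step-length $\alpha\le a_0$ therefore satisfies (7).

(i) Choose $a<\min\{a_0,1\}$ with $C\phi(a)<\tau_{\min}^2a^2$. By (7), the point $z^+$ is acceptable for every $\alpha\in(\tau_{\min}a,a]$ and all large $k$. Backtracking cannot jump over this interval. Hence $\alpha_k>\tau_{\min}a$ for all large $k$, contrary to Theorem 1.

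(ii) Let $B_k(a)$ be the set of $\alpha\in[\tau_{\min}^2a,a]$ at which $z^+=x_k-\alpha\sigma_kF(x_k)$ is blocked in iteration $k$. We claim that its Lebesgue measure satisfies

$$\limsup_{k\to\infty}|B_k(a)|\le C\,\frac{\phi(a)^2}{a^2}\qquad\text{for all small }a, \tag{10}$$

where $C$ may depend on the run but not on $a$.

Since $\langle\nabla s,F\rangle=1$, the derivative of $\alpha\mapsto s(z^+)$ has modulus at least $\sigma_{\min}/2$ on $[0,a]$ when $a$ is small and $k$ is large. By (7), each entry therefore contributes measure at most $C\phi(a)$ to $B_k(a)$.

Next we count the contributing entries. As $s(x_k)\to0$, we have $|s(z^+)|\ge ca$ on $[\tau_{\min}^2a,a]$ for large $k$. By (7) and $\phi(a)=o(a)$, a contributing entry $x_l$ has $|s(x_l)|\ge ca/2$. Thus $l<k$, and Lemma 3 shows that the step *leaving* $x_l$ has $\alpha_l\ge c'a$. Applying (7) to the earliest contributing entry, we see that there are at most $C\phi(a)/a^2$ of them. This proves (10).

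Let $\mathcal G_k$ be the history up to Step 2 of iteration $k$. Imagine that infinitely many reduction factors are drawn for this iteration. The first resulting step-length not exceeding $a<1$ lies in $(\tau_{\min}a,a]$. Conditionally on it, the next one is uniform on a subinterval of $[\tau_{\min}^2a,a]$ of length at least $(\tau_{\max}-\tau_{\min})\tau_{\min}a$. If this step-length lies outside $B_k(a)$, backtracking ends there or earlier. Therefore

$$\mathbb P\big(\alpha_k\ge\tau_{\min}^2a\mid\mathcal G_k\big)\ge1-\frac{|B_k(a)|}{(\tau_{\max}-\tau_{\min})\tau_{\min}a} \tag{11}$$

whenever iteration $k$ takes place. After termination, put $\alpha_k=0$.

Fix a deterministic sequence $a_i\to0$ with $\phi(a_i)^2/a_i^3\to0$. For each run under consideration, (10) provides an $i$ for which the right side of (11), with $a=a_i$, is at least $1/2$ for all large $k$.

We now use Lévy's extension of the Borel–Cantelli lemma [8, Theorem 4.3.4]: for events $E_k\in\mathcal G_{k+1}$, almost surely $E_k$ occurs infinitely often if $\sum_k\mathbb P(E_k\mid\mathcal G_k)=\infty$. Apply it for each of the countably many $a_i$. Outside a null set, the runs under consideration have $\limsup\alpha_k>0$, contrary to Theorem 1. □

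**Corollary 1.** *Let A1–A2 hold, let $\rho>0$, and suppose that all principal minors of $J(x)$ are nonzero on $\Omega$. In case (i) of Theorem 2, no run is stalled. In case (ii), stalling has probability zero. If $\rho=0$, the same conclusions hold for stalled runs that are not dominated.*

*Proof.* Let $S\ne\emptyset$ be the support of $F(x^*)$. If all $q_j(x^*)$ vanish, then $J_{SS}(x^*)F_S(x^*)=0$, which is impossible. □

Nonzero principal minors define an open dense set of symmetric matrices, containing matrices of every nonsingular inertia. For linear systems, we can also remove the assumption that the run is bounded.

**Lemma 5.** *Let $F(x)=A(x-\bar x)$ with $A$ symmetric and nonsingular, and let $\sum\eta_k<\infty$. Then every run is bounded.*

*Proof.* We may take $\bar x=0$. Carry out the construction of Section 3.1 with $\Omega=\{\|F\|=1\}$ and $\epsilon<1$. Extend $s$ and $H$ to a cone by homogeneity of degrees 0 and 2. The inequality used to prove Lemma 3 is invariant under scaling of $x_k$. Hence, for every run, $\alpha_k\le\bar\alpha$ implies

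$$H(x_{k+1})\le H(x_k)\le f_k,\qquad f_{k+1}\le(1+C\alpha_k^2)H(x_{k+1}). \tag{12}$$

Put $\kappa=\gamma\bar\alpha^2/(1+\sigma_{\max}\|A\|)^2$, and choose $\delta\in(0,\bar\alpha)$ with $C\delta^2\le\kappa$.

The points accepted by the filter at step-lengths at least $\delta$ are bounded. To see this, cover $[\delta,1]$ by finitely many ranges $[a,2a)$. After the first acceptance in a range, Lemma 1 shows that the filter always contains an entry with floor at most $a$ and with bounded $N$. Acceptability with respect to this entry bounds $\phi(\delta)\theta_2N(z)$.

Let $\bar f_k=\max_{i\le k}f_i$. We claim that there is a constant $B\ge f_0$ such that, for every $k$,

$$f_{k+1}\le\max\{B,(1+\eta_i)\bar f_i\}\qquad\text{for some }i\le k.$$

If $\alpha_k\ge\delta$, this follows from the preceding paragraph or from (4). Otherwise, let $i<k$ be the last index with $\alpha_i>\bar\alpha$, and put $i=-1$ if there is none. By (12), $f_{k+1}\le(1+\kappa)f_{i+1}$. This is bounded by a constant if $i=-1$ or if $i$ is a filter iteration. If $i$ is a line search iteration, then (4) and $f_{i+1}\le(1+\sigma_{\max}\|A\|)^2f_i$ give $(1+\kappa)f_{i+1}\le(1+\eta_i)\bar f_i$. The claim follows.

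By induction, $\bar f_k\le B\prod_{i<k}(1+\eta_i)$, which is bounded. □

**Corollary 2.** *Let $F(x)=A(x-\bar x)$, where $A$ is symmetric with nonzero principal minors. Let $\rho>0$, $\sum\eta_k<\infty$, and $\phi(\alpha)=\alpha^p$. For every starting point and all values of the other parameters, Algorithm 1 terminates if $p>2$. With random backtracking, it terminates almost surely if $p>3/2$.*

*Proof.* Combine Lemma 5 with Corollary 1, applied to the balls of integer radius. □

## 4 Sharpness of the exponents

In this section, $\mu_1\ne\mu_2$, $\sum\eta_k<\infty$, and $\phi(\alpha)=\alpha^p$ with $1<p<2$. The other parameters, apart from $x_0$ and $\epsilon$, are arbitrary and fixed. We take

$$F(x)=\lambda\begin{pmatrix}1&0\\0&-1\end{pmatrix}x,\qquad 0<\nu:=\lambda\sigma_{\max}\le\tfrac14. \tag{13}$$

This problem satisfies the hypotheses on $F$ in Corollaries 1 and 2. Let $h_0=|F_1(x_0)F_2(x_0)|>0$, and introduce the coordinates

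$$y=\tfrac12\log\left|\frac{F_1}{F_2}\right|,\qquad d=\log\frac{h_0}{|F_1F_2|}.$$

Put $g=\log(f/h_0)=\log\cosh2y-d$. A trial step with $\xi=\pm\lambda\alpha\sigma_k$ multiplies $F_1$ by $1-\xi$ and $F_2$ by $1+\xi$. Its effect is

$$y\mapsto y-\operatorname{artanh}\xi,\qquad d\mapsto d-\log(1-\xi^2),\qquad f\mapsto(1-2\xi\tanh2y+\xi^2)f. \tag{14}$$

In particular, $|y_{k+1}-y_k|\le2\nu\alpha_k$ and $0<d_{k+1}-d_k\le2\nu^2\alpha_k^2$.

Fix $Y\in(0,1/4]$ so small that

$$\theta_2\min_{\mathcal Q}N>\theta_1\max_{\mathcal Q}N,\qquad\mathcal Q=\{|y|\le2Y,\ 0\le d\le2Y\}. \tag{15}$$

The number $Y$ and the constants $c,C$ below do not depend on $\lambda$, $h_0$, or the run. Constants $C_\nu$ may also depend on $\nu$. Given $L$, let $P$ be the set of filter iterations $k<L$.

**Lemma 6.** *If $\nu$ is small enough and $x_0,\dots,x_L\in\mathcal Q$, then $\nu|y_k|\le C\alpha_k$ for $k<L$, and*

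$$g_L\le g_0+\sum_{k<L}\min\{\eta_k,2\nu\}+C\sum_{k\in P}\min\{\alpha_k^2,\nu\alpha_k\}, \tag{16}$$

$$\sum_{k<L}\alpha_k^2\le C\Big(1+\sum_{k\in P}\alpha_k^2\Big). \tag{17}$$

*Proof.* On $\mathcal Q$ we have $|y|\le|\tanh2y|\le2|y|$. If both trial points violate (4) at step-length $\alpha'$, then (14) gives $2|\xi||y_k|\le\xi^2+\gamma\alpha'^2\le2\alpha'^2$. Thus

$$\lambda\sigma_{\min}|y_k|\le\alpha'. \tag{18}$$

This proves $\nu|y_k|\le C\alpha_k$ when $\alpha_k<1$, and the bound is trivial when $\alpha_k=1$. Again by (14),

$$|g_{k+1}-g_k|\le C\nu\alpha_k(|y_k|+\nu\alpha_k)\le C\min\{\alpha_k^2,\nu\alpha_k\}. \tag{19}$$

Let $G_k=\max_{0\le i\le\min\{k,M\}}g_{k-i}$. A line search iteration increases $G_k$ by at most $\min\{\eta_k,2\nu\}$, by (4) and $f_{k+1}\le(1+\nu)^2f_k$. Using (19) for the filter iterations, we obtain (16).

For (17), put $e_k=\eta_k$ for line search iterations and $e_k=C\alpha_k^2$ for filter iterations. With $c_1=\gamma/4$, every iteration satisfies

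$$g_{k+1}+c_1\alpha_k^2\le G_k+e_k. \tag{20}$$

This follows from (4) and $f_k\ge f_{k+1}/2$ in the first case, and from (19) in the second.

Write $S=\sum_{k<L}\alpha_k^2$ and $E=\sum_{k<L}e_k$. The difference $G_k-g_{k+1}$ is at most the sum of the last $M+1$ increments $|g_{i+1}-g_i|$. Summing (20), and using (19) and Young's inequality, gives

$$c_1S\le E+\big(\tfrac12c_1+C\nu^2\big)S+C\nu^2\sum_{k<L}y_k^2. \tag{21}$$

Divide the indices $k<L$ into consecutive blocks of length $M+1$, with at most one incomplete block. By (20), the increase of $G_k$ across a complete block $I$ is at most $\sum_Ie_k-c_1\min_I\alpha_k^2$. As $|g|\le1$ on $\mathcal Q$,

$$c_1\sum_I\min_{k\in I}\alpha_k^2\le E+2.$$

Within a block, $y_k$ varies by at most $2\nu\sum_I\alpha_k$. Comparing each index with one that minimizes $\alpha_k$, we find

$$\nu^2\sum_{k\in I}y_k^2\le C\min_{k\in I}\alpha_k^2+C\nu^4\sum_{k\in I}\alpha_k^2.$$

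The incomplete block contributes at most a constant. Hence $\nu^2\sum_{k<L}y_k^2\le C(1+E)+C\nu^4S$. For small $\nu$, substitution in (21) yields $S\le C(1+E)$, which proves (17). □

Put $\Theta=h_0^{(\mu_1-\mu_2)/2}$. Since $\mu_1\ne\mu_2$, scaling $x_0$ makes $\Theta$ as large as we wish.

**Lemma 7.** *Fix $\nu$ as in Lemma 6, and let $\Theta$ be large enough. Consider the bounds*

$$\sum_{k\in P}\alpha_k^2\le7,\qquad\sum_{k\in P}\min\{\alpha_k^2,\nu\alpha_k\}\le5\nu\qquad\text{whenever }x_0,\dots,x_L\in\mathcal Q. \tag{22}$$

*If $p<3/2$, they hold for every run. If $p<2$ and $y_0=0$, they hold for a suitable choice of the coefficients $\sigma_k$ and the reduction factors.*

*Proof.* For $a\in\{1,\frac12,\frac14,\dots\}$, let $n_a$ be the number of $k\in P$ with $\alpha_k\in[a,2a)$.

On $\mathcal Q$, each $u_j$ is Lipschitz in $(y,d)$ with constant $Ch_0^{\mu_2/2}$. By (15), $\theta_2N(z)-\theta_1N(w)\ge ch_0^{\mu_1/2}$ for $z,w\in\mathcal Q$. Hence there is $c_0>0$ such that (2) holds for all $\alpha\ge a$ whenever both coordinates of $z$ and $w$ differ by at most

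$$\delta_a=c_0\Theta a^p.$$

The entries counted by $n_a$ have floors at most $a$. By (15) and Lemma 1, removals never reopen a blocked point. Thus each square of a grid of mesh $\delta_a$ contains at most one of these $n_a$ points.

If $\delta_a\ge1$, then $n_a\le1$. These scales contribute at most $16/3$ and $4\nu$ to the two sums in (22). If $\delta_a<1$, then $n_a\le2m_a/\delta_a$, where $m_a$ is the number of grid intervals met by the $y$-coordinates of the points. It therefore suffices to show that

$$T:=\sum_{\delta_a<1}\frac{a^2m_a}{\delta_a}\to0\quad\text{as }\Theta\to\infty,\quad\text{uniformly in }L.$$

*Case 1: $p<3/2$.* Lemma 6 gives $|y_{k+1}|\le C_\nu\alpha_k$, so $m_a\le C_\nu(1+a/\delta_a)$. Consequently,

$$T\le C_\nu\sum_a\big(\Theta^{-1}a^{2-p}+\Theta^{-2}a^{3-2p}\big)\to0.$$

*Case 2: $p<2$ and $y_0=0$.* We keep both trial points in a sparse set. For an integer $B$ to be chosen, let

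$$\mathbb F=\{i2^e:\ i,e\in\mathbb Z,\ |i|<2^B\}.$$

Every real $X$ is within $2^{-B}|X|$ of $\mathbb F$. We also use Sterbenz's lemma [17]: if two positive elements of $\mathbb F$ are within a factor of two, their difference belongs to $\mathbb F$. It implies that every $y\in\mathbb F+\mathbb F$ has a representation

$$y=y'+y'',\qquad y',y''\in\mathbb F,\qquad|y'|,|y''|\le2|y|.$$

Indeed, if a representation violates the bound, the lemma gives $y\in\mathbb F$, and we use $y+0$.

Suppose that $y_k=y'+y''$ has this form. If the shift $\chi=\operatorname{artanh}|\xi|$ equals $X+y'-y''$ for some $X\in\mathbb F$, then both trial coordinates

$$y_k+\chi=2y'+X,\qquad y_k-\chi=2y''-X$$

belong to $\mathbb F+\mathbb F$.

Such a shift is always available. At the first trial we choose $\sigma_k$, and at later trials we choose $\tau$. By convexity of $\operatorname{artanh}$ on $[0,1)$, the available shifts include an interval $[\chi_0,(1+c)\chi_0]$, where

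$$1+c=\min\{\sigma_{\max}/\sigma_{\min},\ \tau_{\max}/\tau_{\min}\}.$$

Moreover, $|y_k|\le C_\nu\chi_0$. This follows from $\chi_0\ge\lambda\sigma_{\min}$ at the first trial, and from (18) at later trials. The admissible values of $X$ thus fill an interval of length $c\chi_0$ within distance $C_\nu\chi_0$ of zero. This interval meets $\mathbb F$ if $B$ is large enough in terms of $\nu$.

By induction, $y_0,\dots,y_L\in\mathbb F+\mathbb F$, with summands of modulus at most 1. There are at most $C_\nu\log(4/\delta_a)$ elements of $\mathbb F$ with modulus in $[\delta_a,1]$. Replacing smaller summands by zero changes a sum by at most $2\delta_a$. Hence $m_a\le C_\nu\log^2(4/\delta_a)$. Choose $\zeta>0$ with $p(1+\zeta)<2$. Then

$$T\le C_\nu\sum_aa^2\delta_a^{-1-\zeta}\le C_\nu\Theta^{-1-\zeta}\sum_aa^{2-p(1+\zeta)}\to0.\qquad\square$$

**Theorem 3.** *Let $\mu_1\ne\mu_2$, $\sum\eta_k<\infty$, $\rho\in[0,1/2]$, and $\phi(\alpha)=\alpha^p$. For every sufficiently small $\lambda>0$, problem (13) has the following properties when $\epsilon$ is small enough.*

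*(i) If $1<p<3/2$, every run from a certain nonempty open set of starting points is infinite.*

*(ii) If $1<p<2$, some admissible run is infinite.*

*These runs converge to points with $F(x^*)\ne0$, are not dominated, and contain infinitely many filter iterations.*

*Proof.* Put $\omega=\frac14\log\cosh2Y\le Y$. By dominated convergence, $\sum_k\min\{\eta_k,2\nu\}\to0$ as $\nu\to0$. We can therefore fix $\nu\le Y/2$ so small that (16), (17), and (22) imply

$$g_L\le g_0+2\omega,\qquad d_L\le2\nu^2\sum_{k<L}\alpha_k^2\le\omega.$$

Take $h_0$ in an open interval, bounded away from zero, on which $\Theta$ is large enough for Lemma 7. In case (i), take any $y_0$ with $\log\cosh2y_0<\omega$. In case (ii), take $y_0=0$ and the run constructed in Lemma 7. Choose $\epsilon$ with $\epsilon^2<2h_0/e$ throughout this interval, so that Step 1 does not stop in $\mathcal Q$.

Suppose that $|y_k|\le Y$ and $d_k\le\omega$ for all $k<L$. By (14), $x_L\in\mathcal Q$, so Lemmas 6 and 7 apply. They give $d_L\le\omega$ and

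$$\log\cosh2y_L=g_L+d_L\le4\omega,$$

that is, $|y_L|\le Y$. By induction, the run stays in $\mathcal Q$ forever.

Now (17) and (22) give $\sum\alpha_k^2<\infty$, and hence $y_k\to0$ by Lemma 6. The sequence $d_k$ increases to a finite limit, and the signs of $F_1$ and $F_2$ never change. Thus $x_k\to x^*$ with $F(x^*)\ne0$. The run is not dominated, because $|F_1F_2|$ decreases strictly.

Finally, suppose that there are only finitely many filter iterations. The filter is then eventually constant, and each entry $w$ has a component with $u_j(w)>u_j(x^*)$. Since $\phi(\alpha_k)\to0$, the point $x_{k+1}$ is acceptable for all large $k$. The filter is tested first, so these are filter iterations, which is a contradiction. □

**Remark 3.** The proof that $|F_1F_2|$ decreases strictly applies to every run on (13) with $h_0>0$. So no such run is dominated, and Lemma 5 and Corollary 1 give the positive results on this problem for $\rho=0$ as well. All three regimes therefore occur for the unmodified filter of [1].

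**Remark 4.** Theorem 3(ii) covers the parameter values reported in [1], including $p=3/2$, and the example satisfies the assumptions of that paper. It disproves Lemma 1 of [1], which asserts that the residual tends to zero along infinitely many filter iterations. Part (ii) uses the freedom in $\sigma_k$ and $\tau$ that the algorithm of [1] allows. Part (i) holds for every choice, including safeguarded Barzilai–Borwein coefficients with random backtracking.

## 5 Conclusion

The rate of dwindling decides whether a filter can carry a residual method through the set $\langle JF,F\rangle=0$. Under the hypotheses of Corollary 1, and with positive floors, bounded runs reach any positive tolerance when $p>2$. With random backtracking, they do so almost surely when $p>3/2$. For linear systems with summable relaxation terms, boundedness is automatic. Theorem 3 shows that neither exponent can be lowered.

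Several questions remain open. We have not decided sure termination at $p=2$, or almost sure termination at the value $p=3/2$ used in [1]. We have not excluded dominated runs when $\rho=0$, or treated independent reductions of $\alpha_+$ and $\alpha_-$. It would also be useful to remove the restriction on $\gamma$ for nonlinear systems and to bound the number of iterations.

## References

1. Arzani, F. and Peyghami, M.R. *A new dwindling nonmonotone filter method without gradient information for solving large-scale systems of equations*, Iran. J. Numer. Anal. Optim. 8 (2018), no. 1, 19–39.

2. Barrett, D.G.T. and Dherin, B. *Implicit gradient regularization*, International Conference on Learning Representations, 2021.

3. Barzilai, J. and Borwein, J.M. *Two-point step size gradient methods*, IMA J. Numer. Anal. 8 (1988), 141–148.

4. Birgin, E.G. and Martínez, J.M. *Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations*, arXiv:2012.13251.

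5. Chen, Y. and Sun, W. *A dwindling filter line search method for unconstrained optimization*, Math. Comp. 84 (2015), no. 291, 187–208.

6. Cheng, W. and Chen, Z. *Nonmonotone spectral method for large-scale symmetric nonlinear equations*, Numer. Algorithms 62 (2013), 149–162.

7. de Boor, C. and Rice, J.R. *Extremal polynomials with application to Richardson iteration for indefinite linear systems*, SIAM J. Sci. Statist. Comput. 3 (1982), 47–57.

8. Durrett, R. *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

9. Fatemi, M. and Mahdavi-Amiri, N. *A filter trust-region algorithm for unconstrained optimization with strong global convergence properties*, Comput. Optim. Appl. 52 (2012), no. 1, 239–266.

10. Gould, N.I.M., Leyffer, S., and Toint, Ph.L. *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares*, SIAM J. Optim. 15 (2004), no. 1, 17–38.

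11. Grapiglia, G.N. and Sachs, E.W. *A generalized worst-case complexity analysis for non-monotone line searches*, arXiv:1911.06072.

12. Grippo, L., Lampariello, F., and Lucidi, S. *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. 23 (1986), no. 4, 707–716.

13. La Cruz, W., Martínez, J.M., and Raydan, M. *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Math. Comp. 75 (2006), no. 255, 1429–1448.

14. Li, D.H. and Fukushima, M. *A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal. 37 (1999), no. 1, 152–172.

15. Meli, E., Morini, B., Porcelli, M., and Sgattoni, C. *Solving nonlinear systems of equations via spectral residual methods: stepsize selection and applications*, arXiv:2005.05851.

16. Shugart, H. and Altschuler, J.M. *Negative stepsizes make gradient-descent-ascent converge*, arXiv:2505.01423.

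17. Sterbenz, P.H. *Floating-Point Computation*, Prentice-Hall, Englewood Cliffs, 1974.
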